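# No description language is optimal for learning: PAC-learning gains over universal Turing machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The case for learning in a universal programming language rests on the invariance theorem: programs are never much longer than descriptions in another language, so their Occam bound is never much worse. Pinon, Jungers and Delvenne left open whether this extends to the number of samples that the minimum description length learner actually needs, even in comparison with Boolean circuits. We show that it does not, and that no other language has this property. There are two linear-time languages such that every language needs $\Omega(n)$ samples on some problem with $n$-bit inputs that one of the two solves with $O(1)$ samples. Penalized and Bayesian classification rules suffer the same loss, whatever their prior. The factor $n$ is optimal.

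For circuits we find three regimes. Require error $\epsilon$ from the smallest circuit and error $\epsilon'$ from the shortest program. The gain of circuits over programs can be exponential when $\epsilon'=\epsilon$. It is $n^{1+o(1)}$ when $\epsilon<\epsilon'<2\epsilon(1-\epsilon)$, and $\Theta(\log n)$ when $\epsilon'>2\epsilon(1-\epsilon)$. For every $\epsilon'>\epsilon$, it is bounded by a constant on problems where circuits need at least $n\log^2 n$ samples.

## 1 Introduction

A universal language can imitate any other language at a constant cost in description length. It is therefore natural to hope that learning in such a language never costs many extra samples. This work determines to what extent that hope is justified.

Two lines of research lead to the question. The first compares languages for learning. The second studies the limits of learning rules that prefer simple hypotheses.

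**Comparisons between description languages.** Pinon et al. (2021) defined the *sample efficiency gain* of one language over another. It is the largest ratio between the numbers of samples that their minimum description length (MDL) learners need on the same problem. They proved that Turing machines can have an exponential gain over circuits. In the other direction, they obtained a constant bound after replacing the sample size needed by circuits with its Occam upper bound. They left the true gain open.

Recent optimality results for neural description lengths (Shaw et al., 2025; Musat, 2026) also compare lengths rather than actual sample sizes.

**Limits of rules that prefer simple hypotheses.** Manoj and Srebro (2023) analyzed the shortest consistent program when some short program has error $\epsilon$. Its error tends to $2\epsilon(1-\epsilon)$ under independent label noise. In general they obtained the larger bound $1-2^{-H(\epsilon)}$, where $H$ is the binary entropy. Harel et al. (2024) proved the same bounds for minimum-size threshold networks with many more than $n^2\log n$ samples.

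Kearns et al. (1997) showed that no fixed trade-off between training error and model dimension suits all model selection problems. This is the closest predecessor of our impossibility theorem. Here the penalty may be any function of the hypothesis, and it may be designed with the competitors in mind. Other failures are known under misspecification (Grünwald and Langford, 2007) and in multiclass learning (Asilis et al., 2024). Our problems are binary and noiseless.

Learners that retain little information about their data can need extra samples (Livni and Moran, 2020; Brown et al., 2021). That obstacle does not cover arbitrary languages, whose hypotheses may store entire examples.

**Objectives and formal choices.** We ask whether some language is nearly as sample efficient as every other language on every problem. We then ask how much Turing machines can lose to circuits in particular. We keep the framework of Pinon et al. and ignore the time needed to find a hypothesis. We add one parameter, by allowing the two learners different error targets. This separates the gains that depend on an exact error threshold from those that survive a constant tolerance.

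**Outline.** Sections 2 and 3 give the definitions. Section 4 states the results, first for arbitrary languages and then for circuits. The appendices contain the proofs.

## 2 Background

### 2.1 Learning problems

Let $\mathcal B=\{0,1\}$, let $n\ge2$, and let $H^n$ be the set of functions $\mathcal B^n\to\mathcal B$. Logarithms are in base two unless written $\ln$.

A *learning problem* is a target $f\in H^n$ together with a distribution $\mathcal P$ on $\mathcal B^n$. A dataset of size $m$ consists of $m$ independent examples $(x,f(x))$ with $x\sim\mathcal P$. A function *fits* a dataset if it agrees with every example. The *error* of $g$ is $\Pr_{x\sim\mathcal P}[g(x)\ne f(x)]$.

### 2.2 Interpreters

An *interpreter* is a partial computable map $\varphi:\mathcal B^*\times\mathcal B^*\to\mathcal B$. A description $h$ is *valid* if $\varphi(h,\cdot)$ is defined on all of $\mathcal B^n$. We write $|g|_\varphi$ for the length of a shortest valid description of $g$.

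- **The universal Turing machine $\mathcal U$.** Its descriptions are called programs. The invariance theorem gives $|g|_{\mathcal U}\le |g|_\varphi+O(1)$ for each interpreter $\varphi$ (Li and Vitányi, 2019). We call any interpreter with this property *universal*.
- **The circuit interpreter $\mathcal C$.** Circuits use binary AND and OR gates and NOT gates. Their size counts all vertices, including input vertices. For fixed $n$, description length is strictly increasing in the size $s$, and is $O(s\log(s+n))$.

Pinon et al. suggest a triply exponential time limit to make MDL computable. We take $\mathcal U$ without a limit, as in the invariance theorem. Our upper bounds use this convention. Our lower bounds for $\mathcal U$ only construct programs of doubly exponential running time, so they hold under either convention.

### 2.3 The minimum description length principle

The learner $\mathit{MDL}^\varphi$ returns the function of a shortest valid description that fits the dataset. It returns the zero function if there is none.

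Ties are broken by a fixed order on descriptions. Some such convention is necessary when discussing arbitrary interpreters. Otherwise all descriptions could have equal length, and the tie-breaking rule could run any learning algorithm.

## 3 Sample efficiency gains

Throughout, $\epsilon,\epsilon'\in(0,1/2)$ and $\delta\in(0,1)$ are fixed. Implicit constants may depend on them.

**Definition.** For a learner $\mathcal A$, let $m_{\mathcal A}^{\epsilon,\delta}(f,\mathcal P)$ be the least $m\ge1$ such that, for every dataset size $m'\ge m$, the output has error at most $\epsilon$ with probability at least $1-\delta$. It is $+\infty$ if no such $m$ exists. We write $m_\varphi^{\epsilon,\delta}$ when $\mathcal A=\mathit{MDL}^\varphi$.

Occam's razor (Blumer et al., 1987) gives $m_\varphi^{\epsilon,\delta}(f,\mathcal P)=O(|f|_\varphi+1)$.

**Definition.** The gain of $\varphi$ over $\psi$ is

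$$
G^d_{\varphi\to\psi}(\epsilon,\epsilon',\delta,n)=\sup_{f,\mathcal P:\ |f|_\varphi\le n^d}\ \frac{m_\psi^{\epsilon',\delta}(f,\mathcal P)}{m_\varphi^{\epsilon,\delta}(f,\mathcal P)}.
$$

For $d=\infty$ we only require $|f|_\varphi<\infty$.

The gain of Pinon et al. is the case $\epsilon'=\epsilon$. Increasing $\epsilon'$ makes a lower bound stronger.

## 4 Main results: gains over universal languages

### 4.1 Every interpreter loses a linear factor

Two fixed languages already suffice to rule out an optimal one.

**Theorem 1.** *There are two linear-time interpreters $\varphi_0,\varphi_1$ with the following property. For all $\epsilon,\epsilon',\delta\in(0,1/2)$, there are $c>0$ and $n_0$ such that every interpreter $\psi$ satisfies*

$$
\max_{b\in\mathcal B}\ G^1_{\varphi_b\to\psi}(\epsilon,\epsilon',\delta,n)\ge cn\qquad\text{for all }n\ge n_0.
$$

The proof applies to any ordering of the hypotheses, computable or not. On the problems it constructs, one of the two fixed interpreters finds the target from $O(1)$ examples. With probability close to one half or more, $\psi$ is still near chance after $\Omega(n)$ examples.

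The two languages are easy to combine by hold-out validation: run both on half of the data, and keep the output that does better on the other half. This solves all these problems with $O(1)$ examples. No notion of simplicity can do the same.

### 4.2 The loss persists for Bayesian rules and for large samples

**Definition.** A *prior-based learner* chooses, for each $n$ and $m$, positive weights $w$ on $H^n$ and a number $\beta\in(0,\infty]$. A function $g$ that misclassifies $e$ examples has score $w(g)\exp(-\beta e)$, with $\infty\cdot0=0$. The learner uses one of three rules:

- return the first function of maximum score in a fixed order;
- draw a function with probability proportional to its score;
- return the pointwise majority weighted by the scores, with ties resolved to $1$.

This includes penalized minimization of the training error, posterior sampling and Bayesian voting, with any prior on classifiers of full support.

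**Theorem 2.** *Let $\mathcal A$ be an MDL learner or a prior-based learner. Let $n\ge20$ and $1\le k\le2^{n/3}$. There are a class $\mathcal F\subseteq H^n$ and a problem with target in $\mathcal F$ such that:*

1. *any learner that returns a member of $\mathcal F$ fitting the data has expected error at most $e^{-m/(10k)}$, for every $m$;*
2. *$\mathcal A$ has expected error greater than $1/5$ at $m=\lfloor k\lfloor n/2\rfloor/10\rfloor$.*

*In particular, let $\psi$ have a computable time limit, and let $1\le k(n)\le 2^{n/3}$ be computable. There are an interpreter $\varphi$ and a sequence of problems with $m_\varphi^{\epsilon,\delta}=O(k(n))$ and $m_\psi^{1/10,1/10}=\Omega(nk(n))$.*

Thus an additive polynomial term cannot absorb the factor $n$.

### 4.3 A linear factor is all that must be lost

**Theorem 3.** *For $\epsilon'>\epsilon$ there is an interpreter $\mathcal V$ such that, for each computable deterministic learner $\mathcal A$ and uniformly over all problems,*

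$$
m_{\mathcal V}^{\epsilon',\delta}(f,\mathcal P)=O\big(n\,m_{\mathcal A}^{\epsilon,\delta}(f,\mathcal P)\big).
$$

*If $\epsilon'>2\epsilon(1-\epsilon)$, one can take $\mathcal V=\mathcal U$.*

For $\epsilon'>\epsilon$ and $\delta<1/2$, the best guarantee a language can offer against all time-limited interpreters is therefore exactly of order $n$.

### 4.4 Gains of circuits over Turing machines have three regimes

The next theorem answers the question of Pinon et al. in the negative.

**Theorem 4.** *Fix an integer $d\ge2$ and write $G=G^d_{\mathcal C\to\mathcal U}(\epsilon,\epsilon',\delta,n)$.*

1. *If $\epsilon'=\epsilon$, then $G=\Omega(n^{(d+1)/2})$ and $G=O(n^d)$. For $d=\infty$ the gain is $2^{\Theta(n)}$.*
2. *If $\epsilon<\epsilon'<2\epsilon(1-\epsilon)$, then $G=\Omega(n)$ and $G=O(n\log^2n)$.*
3. *If $\epsilon'>2\epsilon(1-\epsilon)$, then $G=\Theta(\log n)$.*

In all three lower bounds, circuits need only $O(1)$ examples. The first two have the same cause. A smallest circuit ignores a variable that has always been zero, because reading it costs a vertex. A shortest program cannot afford to record which variables those were.

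The threshold $2\epsilon(1-\epsilon)$ is the nearest-neighbor bound of Cover and Hart (1967).

### 4.5 An invariance theorem for sample sizes

The exponential gain in Theorem 4 relies on a vanishing difference between the two errors. This is unavoidable. With any fixed tolerance, the constant bound suggested by Pinon et al. holds up to a nearly linear additive term.

**Theorem 5.** *For every $\epsilon'>\epsilon$, uniformly over all problems,*

$$
m_{\mathcal U}^{\epsilon',\delta}(f,\mathcal P)=O\big(m_{\mathcal C}^{\epsilon,\delta}(f,\mathcal P)+n\log^2n\big).
$$

*The same holds with any universal interpreter in place of $\mathcal C$, and $\log n$ in place of $n\log^2n$.*

Translating an accurate circuit into a program does not prove this, since a short program of error $\epsilon$ can leave MDL with error near $2\epsilon(1-\epsilon)$. The proof shows that large minimum circuits already pay the same price for fitting their data exactly. Their accuracy therefore certifies a short probabilistic predictor that is good enough for the program learner.

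## 5 Conclusion

Universality makes a language optimal for description length, but no language is optimal for sample efficiency. The unavoidable loss is linear in the input size, and changing the prior or averaging over hypotheses does not remove it. Against circuits, a fixed error tolerance reduces the loss of Turing machines to a constant factor and an additive $O(n\log^2n)$ term.

Three points in Theorem 4 remain open: the exact exponent in the first regime, the logarithmic factors in the second, and the boundary $\epsilon'=2\epsilon(1-\epsilon)$. We also do not claim Theorems 4 and 5 for neural network encodings, because a constant-factor simulation need not preserve minimizers.

## A Main proofs

We first state three tools, which are proved in Appendices B and C.

**Proposition 6.** *Suppose a program of length $\kappa$, given $n$, enumerates pairs $(g_i,w_i)$, where $g_i\in H^n$ and the $w_i$ are positive rationals of sum at most one. Let $\nu(S)$ be the total weight of the $g_i$ that fit a dataset $S$ of size $m$. If $\nu(S)\ge2^{-\ell}$ for an integer $\ell\ge1$, then $S$ is fitted by a valid program of length $\ell+O(\kappa+\log(\ell mn))$.*

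Uniform weights on $H^n$ show that the shortest fitting program $h^*$ always satisfies

$$
|h^*|\le m+O(\log(mn)).\tag{1}
$$

A *partition of order $K$* is a tuple $c=(c_1,\dots,c_K)$ of functions in $H^n$. Its cells are the fibers of $x\mapsto c(x)$, and its length is $|c|=\sum_j|c_j|_{\mathcal U}$. Its *impurity* on a learning problem is

$$
I(c)=2\,\mathbb E\big[(f-\mathbb E[f\mid c])^2\big].
$$

A cell in which the two labels have masses $\alpha$ and $\beta$ contributes $2\alpha\beta/(\alpha+\beta)$. By concavity, a single function $g$ of error at most $\epsilon$ satisfies

$$
I(g)\le2\epsilon(1-\epsilon).\tag{2}
$$

**Proposition 7.** *For all $K$, $\eta\in(0,1)$ and $\delta$, there is $C$ such that the following holds on every problem. If $c$ has order at most $K$ and $m\ge C(|c|+\log n)$, then $\mathit{MDL}^{\mathcal U}$ has error at most $I(c)+\eta$ with probability at least $1-\delta$.*

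**Proposition 8.** *Fix $K$ and $\rho\in(0,1)$, and let $M$ be sufficiently large in terms of them. Let $c$ be a partition of order at most $K$ computed by circuits of total size $s_0$. Let $q(\cdot\mid x)$ be a distribution on $\mathcal B$ that depends only on $c(x)$ and has both probabilities at least $\rho/2$. Every dataset $(x_i,y_i)_{i\le M}$ labeled by a function is fitted by a circuit of size at most*

$$
s_0+\frac{\Lambda+\rho M}{\log M}+O(n\log M),\qquad\text{where }\Lambda=\sum_{i\le M}\log\frac1{q(y_i\mid x_i)}.
$$

Throughout this appendix, $r=\lfloor n/2\rfloor$.

### A.1 Proofs of Theorems 1 and 2

**The problems.** Let $k\le 2^{n/3}$. Use one flag bit, a block number $j\in[k]$ and $r$ further bits to encode two kinds of input: $\mathrm{key}(j,z)$ for $z\in\mathcal B^r$, and $\mathrm{query}(j,i)$ for $i\in[r]$, with $i$ written in one-hot form.

For $\tau\in\mathcal B^k$ and $a=(a_1,\dots,a_k)\in(\mathcal B^r)^k$, define

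$$
f_{\tau,a}(\mathrm{query}(j,i))=a_{j,i},\qquad
f_{\tau,a}(\mathrm{key}(j,z))=\begin{cases}\tau_j&\text{if }z=a_j,\\1-\tau_j&\text{otherwise.}\end{cases}
$$

All other inputs have value zero. The distribution $\mathcal P_a$ draws $j$ uniformly. It then returns $\mathrm{key}(j,a_j)$ with probability $\eta$, and a uniform query of block $j$ otherwise.

Let $\mathcal F_\tau=\{f_{\tau,a}\}_a$, with each member described by its string $a$. A member of $\mathcal F_\tau$ that fits the key example of block $j$ must have the correct $a_j$. Hence any fitting member has expected error at most

$$
(1-\eta/k)^m\le e^{-\eta m/k}.\tag{3}
$$

By Markov's inequality, $O(k)$ examples suffice for fixed $\eta,\epsilon,\delta$.

**Proof of Theorem 1.** Take $k=1$, and let $\varphi_b$ interpret $a\in\mathcal B^r$ as $f_{b,a}$. Descriptions have length $r\le n$, and (3) gives $m^{\epsilon,\delta}_{\varphi_b}=O(1)$.

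Choose $\eta$ with $(1-\eta)(1/2-\eta)>\epsilon'$, and set $m=\lfloor\eta r\rfloor$. Draw $a$ and $b$ uniformly, then draw a dataset $S$. Let $S^-$ consist of its query examples, and let $g=\mathit{MDL}^\psi(S^-)$.

The pair $(a,S^-)$ is independent of $b$. Therefore $g(\mathrm{key}(1,a))=b$ with probability $1/2$. On this event $\mathit{MDL}^\psi(S)=g$, because adding examples that the first fitting description already satisfies leaves it first. If no description fits $S^-$, the two outputs are also equal.

Given $S^-$, at least $(1-\eta)r$ bits of $a$ are still independent and uniform. By Hoeffding's inequality, $g$ is wrong on at least $(1/2-\eta)r$ queries with probability $1-o(1)$, uniformly in $\psi$.

The error thus exceeds $\epsilon'$ with probability at least $1/2-o(1)>\delta$. Some fixed pair $(b,a)$ has the same property, and its problem has $m_\psi^{\epsilon',\delta}>m$. ∎

**Proof of Theorem 2.** Set $\eta=1/10$ and $m=\lfloor kr/10\rfloor$. The first assertion is (3).

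Fix all examples outside some set of positions, and call this partial dataset $S^-$. Let $S[z,b]$ fill the remaining positions with copies of $(z,b)$, where the input $z$ does not occur in $S^-$. We claim that for every test input $x$ there is $v\in[0,1]$, independent of $z$, such that

$$
v\text{ lies between }\Pr[\mathcal A(S[z,0])(x)=1]\text{ and }\Pr[\mathcal A(S[z,1])(x)=1].\tag{4}
$$

In computing scores on $S^-$, keep the parameters $w,\beta$ chosen for size $m$.

- For MDL or the maximizing rule, let $g$ be the output on $S^-$. It remains the output on $S[z,g(z)]$, so take $v=g(x)$.
- For the sampling rule, let $\pi$ be the normalized scores on $S^-$. Adding $(z,b)$ increases the weight of $\{g:g(z)=b\}$, and preserves relative weights within this set and within its complement. Hence $\pi$ is a convex combination of the two updated distributions. Take $v=\pi(g(x)=1)$.
- For the voting rule, threshold this last value at $1/2$. Thresholding is monotone, so (4) is preserved.

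Now draw $\tau$ and $a$ uniformly. The block, kind and query index of each example are independent of $(\tau,a)$. Condition on them, and consider an unsampled query $(j,i)$. Condition also on all bits of $(\tau,a)$ except $b=\tau_j$ and $y=a_{j,i}$.

All examples other than the keys of block $j$ are now fixed, so $v$ in (4) is fixed. For each $y$, at least one value of $b$ gives error probability at least $|v-y|$ on this query. Averaging over $b$ and $y$ gives at least $(v+1-v)/4=1/4$.

At least nine tenths of the queries are unsampled. The expected error is therefore at least $(9/10)^2/4>1/5$, and some fixed $(\tau,a)$ attains this bound. Take $\mathcal F=\mathcal F_\tau$.

If $\psi$ has a computable time limit, such a pair can be found from $n$ by exhaustive search. Let $\varphi$ find it and interpret each string $a'$ as $f_{\tau,a'}$. An expected error above $1/5$ excludes $(1/10,1/10)$-PAC performance, which proves the last assertion. ∎

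### A.2 Proof of Theorem 3

Suppose $m_0=m_{\mathcal A}^{\epsilon,\delta}$ is finite. Some dataset of size $m_0$ makes $\mathcal A$ return a function of error at most $\epsilon$. Hardwiring it gives a program $p^*$ for that function with $|p^*|=O(nm_0)$. The assertion about $\mathcal U$ follows from (2) and Proposition 7.

For the general case, set $\eta=(\epsilon'-\epsilon)/3$ and $\lambda=\lceil\eta^{-2}\rceil$. A description for $\mathcal V$ is a program $p$ and a set $E\subseteq\mathcal B^n$ on which its output is flipped. Encode each $x\in E$ as $1x$. Encode each bit of $p$ by a padded block of $\lambda(n+1)$ bits beginning with $0$. The total length is $(n+1)(\lambda|p|+|E|)$.

Let $D_p$ be the number of distinct sampled inputs misclassified by $p$. Let $R_p$ be the mass of the unsampled inputs it misclassifies. The learner minimizes $\lambda|p|+D_p$, and its error is $R_p$.

Suppose $m\ge\lambda|p^*|/\eta$. Comparison with $p^*$ shows that the minimum is at most $(\epsilon'-\eta)m$, except with probability $e^{-2\eta^2m}$. The selected program then has $|p|\le\eta^2m$ and $D_p\le(\epsilon'-\eta)m$.

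For fixed $p$, the unsampled error mass can only decrease as examples arrive. While it exceeds $\epsilon'$, each example increases $D_p$ with conditional probability greater than $\epsilon'$. Coupling with a binomial variable gives

$$
\Pr[R_p>\epsilon',\ D_p\le(\epsilon'-\eta)m]\le e^{-2\eta^2m}.
$$

The total failure probability is at most $(1+2^{\eta^2m+1})e^{-2\eta^2m}$. This is below $\delta$ once $m$ exceeds a constant. ∎

### A.3 Proof of Theorem 4

**Upper bounds.** Part 1 follows from Occam's razor and $|f|_{\mathcal U}\le\min(|f|_{\mathcal C},2^n)+O(1)$. Part 2 follows from Theorem 5, whose proof in A.4 is independent of this one.

For part 3, let $m_0=m_{\mathcal C}^{\epsilon,\delta}$. If $m_0\ge n^2$, use Theorem 5. Otherwise, recall that any $m_0$ examples are fitted by a decision tree with at most $m_0$ leaves, and hence by a circuit of size $O(m_0)$ (Pinon et al., 2021). Some output $g$ of the circuit learner therefore has error at most $\epsilon$ and $|g|_{\mathcal U}=O(m_0\log n)$. Apply (2) and Proposition 7.

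**A construction for parts 1 and 2.** Fix a rational $p\in(0,1/2)$ and a small $\eta>0$. The distribution has three components:

- mass $w$, uniform on the unit vectors $e_1,\dots,e_r$;
- mass $W$, uniform on $N$ *table points*;
- the remaining mass on the origin.

Here $N\le2^{n/3}$ is a power of two, or $N=W=0$. A table point has coordinate $r+1$ equal to one, arbitrary values in the next $\log N$ coordinates, and zeros elsewhere.

Draw the target at random. The origin has label zero. Independently, each $e_i$ is positive with probability $p$, and each table point is positive with probability $1/2$. Extend the labels to

$$
f(x)=\bigvee_{i:\ e_i\text{ positive}}x_i\ \vee\ \big(x_{r+1}\wedge T(x_{r+2},\dots,x_{r+1+\log N})\big),
$$

where $T$ is the table, omitted if $N=0$. Without a table, $|f|_{\mathcal C}=O(n\log n)$. For $N\ge n$, Lupanov's bound, stated in Appendix C, gives $|f|_{\mathcal C}=O(N+n\log N)$.

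Let $\hat p$ be the fraction of positive unit vectors. It converges to $p$ in probability.

*Claim 1. If the dataset contains the origin and a positive example, a smallest fitting circuit misclassifies at most a fraction $\hat p$ of the unit vectors.*

If $e_i$ is unsampled, then $x_i=0$ throughout the dataset. Suppose the circuit has an input vertex $x_i$. Substitute zero for it and propagate constants. The output does not become constant, since both labels occur. We obtain a smaller fitting circuit, a contradiction. So the circuit takes the same value on $e_i$ as on the origin, namely zero. This proves the claim.

*Claim 2. There is $c_0>0$, depending on $p$ and $\eta$, with the following property. If $m=\lceil\eta r/w\rceil\le2^{c_0n}$, then with probability $1-o(1)$ over the target and dataset, the shortest fitting program misclassifies at least a fraction $2p(1-p)-5\eta$ of the unit vectors.*

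Let $X$ be the sequence of sampled inputs, which is independent of $f$. For a valid program $h$, let $Q(h,X)$ be the probability that the random target agrees with $h$ on $X$. Apply Proposition 6 to the law of $f$. Since $Q(h^*,X)\ge p^m$, it gives

$$
Q(h^*,X)\le2^{\Delta-|h^*|},\qquad \Delta=O(\log(mn)).
$$

Thus $h$ can be selected only if $Q(h,X)\le2^{\Delta-|h|}$ and $f$ agrees with $h$ on $X$. Consequently,

$$
\Pr[h^*=h\mid X]\le2^{\Delta-|h|}.\tag{5}
$$

Let $k$ be the number of examples that are unit vectors. With probability $1-o(1)$, we have $\eta r/2\le k\le2\eta r$. Let $\bar h$ be the mean of $h$ over all unit vectors, and let $\hat h$ be its mean over these $k$ examples. For fixed $h$, Hoeffding's inequality gives

$$
\Pr_X[k\ge\eta r/2,\ |\bar h-\hat h|>\eta]\le2e^{-\eta^3r}.
$$

Multiply by (5) and sum over the lengths allowed by (1). The same event for $h^*$ has probability at most $(mn)^{O(1)}e^{-\eta^3r}$, which is $o(1)$ for small $c_0$.

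Since $h^*$ fits the data, $\hat h^*$ is the observed frequency of positive labels on unit vectors. It is at least $p-\eta$ with probability $1-o(1)$. Hence $\bar h^*\ge p-2\eta$.

Given the dataset, the unsampled labels remain independent with their original laws. The conditional expected fraction of misclassified unit vectors is therefore at least

$$
p+(1-2p)\bar h^*-k/r\ \ge\ 2p(1-p)-4\eta.
$$

Another application of Hoeffding's inequality proves the claim.

**Lower bound in part 2.** Choose $p<\epsilon$ and $\eta>0$ such that $(1-\eta)(2p(1-p)-5\eta)>\epsilon'$. Take $N=W=0$ and $w=1-\eta$.

By Claim 2 and Markov's inequality, there is a fixed target with $p/2\le\hat p\le\epsilon$ on which the program learner fails with probability greater than $\delta$ at $m=\Theta(n)$. The origin and the positive inputs both have constant mass. Claim 1 therefore gives $m_{\mathcal C}^{\epsilon,\delta}=O(1)$.

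**Lower bounds in part 1.** Take $p=1/4$ and $\eta=1/200$. Suppose $N/n\to\infty$ and $N\le2^{c_1n}$, for a sufficiently small constant $c_1>0$. Set

$$
w=\sqrt{n/N},\qquad W=2(\epsilon-0.3w).
$$

The origin has mass $1-2\epsilon-o(1)$. With probability $1-o(1)$ over $f$, we have $\hat p\le0.26$ and the positive inputs have mass at least $W/3$.

Consider either learner and any dataset size. Given the dataset, let $u$ be the unsampled fraction of the table. The mass of misclassified table points has conditional mean $Wu/2$. By Hoeffding's inequality,

$$
\Pr\big[\,|\text{table error}-Wu/2|>0.01w\,\big]\le2e^{-n/5000}.\tag{6}
$$

Apply Markov's inequality and a union bound over $m\le N^2$. For all but an $o(1)$ probability of targets, the circuit learner has table error at most $W/2+0.01w$ with probability at least $1-\delta/2$, at each of these sizes. For $m>N^2$ the same bound holds, because the entire table is sampled except with probability $Ne^{-WN}=o(1)$.

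By Claim 1, at every size beyond a constant, the circuit error is with probability at least $1-\delta$ at most

$$
W/2+0.01w+0.26w<\epsilon.
$$

For programs, take $m=\lceil\eta r/w\rceil=\Theta(\sqrt{nN})$. Then $1-u\le m/N\le\eta w$. By (6) and Claim 2, the error is with probability $1-o(1)$ at least

$$
\tfrac W2(1-\eta w)-0.01w+0.35w>\epsilon.
$$

Some fixed target thus has $m_{\mathcal C}^{\epsilon,\delta}=O(1)$ and $m_{\mathcal U}^{\epsilon,\delta}=\Omega(\sqrt{nN})$. For finite $d\ge2$, choose $N=\Theta(n^d)$ with a constant small enough that $|f|_{\mathcal C}\le n^d$. For $d=\infty$, choose $N=2^{\lfloor c_1n\rfloor}$.

**Lower bound in part 3.** Set $k=\lceil\log^2n\rceil$, $B=\lfloor n^{1/4}\rfloor$ and $R=\lfloor n^{2/3}\rfloor$. Encode $(j,u)\in[k]\times[R]^B$ by writing $j$ and each coordinate of $u$ in one-hot form. This uses $k+BR\le n$ bits for large $n$. Pad with zeros.

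Draw $(b^*,v^*)\in[B]\times[R]$ uniformly. Independently for each $j\in[k]$, draw a fair label $y_j$ and a uniform $u_j\in[R]^B$. If $y_j=1$, overwrite coordinate $b^*$ of $u_j$ with $v^*$. Let $\mathcal P$ be uniform on the $k$ points $(j,u_j)$, and let $f$ be the input variable indexed by $(b^*,v^*)$.

Since $k^2B/R\to0$, the following hold with probability $1-o(1)$:

- $f(j,u_j)=y_j$ for every $j$;
- at least $k/3$ points are positive;
- every variable other than $f$ equals one on at most one point.

Once two distinct positive points are sampled, $f$ is the only fitting circuit of size one. Hence $m_{\mathcal C}^{\epsilon,\delta}=O(1)$.

Fix a valid program $h$. Put $F(u)=\frac1k\sum_jh(j,u)$ and $D(b,v)=\mathbb E[F\mid u_b=v]-\mathbb EF$, for uniform $u$. The functions $D(b,u_b)$ are projections of $F$ onto mutually orthogonal subspaces, so $\sum_b\mathbb E_vD(b,v)^2\le1$. Therefore

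$$
\Pr[|D(b^*,v^*)|>\eta]\le\frac1{B\eta^2}.
$$

Given $(b^*,v^*)$, the labeled points are independent, and the expected fraction on which $h$ predicts $y_j$ is $1/2+D(b^*,v^*)/2$. Thus this fraction exceeds $1/2+2\eta$ with probability at most $1/(B\eta^2)+e^{-2\eta^2k}$.

Choose $\eta$ with $1/2-2\eta>\epsilon'$. There are at most $2n^{1/8}$ programs of length at most $(\log n)/8$. By a union bound, we can fix a problem with the three listed properties on which all the valid ones have error above $\epsilon'$.

The first $k$ input bits distinguish the support points. Applying (1) at input size $k$, any dataset of size $m=\lfloor(\log n)/16\rfloor$ is fitted by a program of length $m+O(\log\log n)\le(\log n)/8$. The program learner always fails at this size. ∎

### A.4 Proof of Theorem 5

We refine a partition until its impurity is small. This is an energy-increment argument, as in Trevisan et al. (2009) and Hébert-Johnson et al. (2018). The refinements come from the learner's own outputs.

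Let $\varphi$ be $\mathcal C$ or a universal interpreter, and put $a=n\log^2n$ or $a=\log n$ respectively. Set

$$
m_0=m_\varphi^{\epsilon,\delta},\qquad \eta=\frac{\epsilon'-\epsilon}2,\qquad \rho=\frac{\eta^2}{56},\qquad K=\lceil\rho^{-4}\rceil,\qquad M_j=R^{j+1}\lceil m_0+a\rceil.
$$

The integer $R$ is a sufficiently large constant, chosen after the others.

Call $g$ *$M$-small* if it has a circuit of size at most $2M/\log M$ in the first case, or if $|g|_\varphi\le2M$ in the second. In both cases, an $M_j$-small function has $|g|_{\mathcal U}=O(M_j)$.

*Claim. Let $j<K$ and $c=(g_0,\dots,g_{j-1})$, where each $g_i$ is $M_i$-small. If $I(c)>\epsilon+\eta$, there is an $M_j$-small function $g$ with $I(c,g)\le I(c)-2\rho^4$.*

Start from the empty tuple, whose impurity is at most $1/2$. The claim yields, within $K$ steps, a partition of length $O(m_0+a)$ and impurity at most $\epsilon+\eta$. Proposition 7 then proves the theorem.

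To prove the claim, write $M=M_j$. Let $p(y\mid x)$ be the conditional probability of label $y$ in the cell of $x$, taken to be $1/2$ on cells of mass zero. Define

$$
\bar p=\mathbb E\,p(f(x)\mid x)=1-I(c),\qquad q(y\mid x)=\frac{p(y\mid x)+\rho}{1+2\rho},\qquad \omega(x,y)=\frac{e^{-\frac\eta2(p(y\mid x)-\bar p)}}{q(y\mid x)}.
$$

Put $L=\mathbb E\log(1/q(f(x)\mid x))$. Then $L\le1+\log(1+2\rho)\le1+3\rho$. Also $\omega\le4/\rho$ and $\mathbb E\log\omega(x,f(x))=L$.

Call a dataset of size $M$ *typical* if

$$
\Lambda=\sum_i\log\frac1{q(y_i\mid x_i)}\le(L+\rho)M
\qquad\text{and}\qquad
\sum_i\log\omega(x_i,y_i)\ge(L-\rho)M.
$$

The summands are bounded by constants, so this has probability $1-e^{-\Omega(M)}$.

**Step 1: the possible outputs.** There is a fixed set $\mathcal G$ of at most $2^{(L+3\rho)M}$ functions, all $M$-small, that contains the output on every typical dataset.

For circuits, the functions in $c$ have total size $s_0=O(M/(R\log M))$. Moreover, $M\ge Rn\log^2n$ implies $n\log^2M=O(M\log^2R/R)$. For large $R$, Proposition 8 therefore bounds the output size by

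$$
s=(L+3\rho)M/\log M\le2M/\log M,
$$

and $s\ge n$. By the counting bound in Appendix C, there are at most $(O(s))^s\le M^s=2^{(L+3\rho)M}$ such functions.

For a universal interpreter, apply Proposition 6 to independent labels with law $q$, rounded to multiples of $1/M$. This law has a description of length $O(|c|+\log M)$, and rounding changes $\Lambda$ by $O(1)$. The output has length at most $\Lambda+O(|c|+\log(Mn))$. For large $R$, this is at most $(L+3\rho)M-1$.

**Step 2: a constraint on the output.** Define

$$
F(g)=\mathbb E\big[\mathbf 1\{g(x)=f(x)\}\,\omega(x,f(x))\big].
$$

For fixed $g$, Markov's inequality applied to the product over examples gives

$$
\Pr[\text{the dataset is typical and }g\text{ fits it}]\le F(g)^M\,2^{-(L-\rho)M}.
$$

Summed over the $g\in\mathcal G$ with $F(g)<2^{-5\rho}$, this is at most $2^{-\rho M}$.

Since $M\ge m_0$, the output has error at most $\epsilon$ with probability at least $1-\delta>0$. For large $R$, there is thus a function $g\in\mathcal G$ of error at most $\epsilon$ with $F(g)\ge1-5\rho$.

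**Step 3: the impurity decreases.** Let $\Delta^2=\mathbb E(\mathbb E[f\mid c,g]-\mathbb E[f\mid c])^2$, with $\Delta\ge0$. Orthogonality gives $I(c)-I(c,g)=2\Delta^2$.

Write $X=p(g(x)\mid x)$. For any function $\chi$ of $(c(x),g(x))$, conditioning and Cauchy–Schwarz give

$$
\big|\mathbb E[\mathbf 1\{g=f\}\chi]-\mathbb E[X\chi]\big|\le\Delta\|\chi\|_\infty.\tag{7}
$$

Taking $\chi=1$ yields $\mathbb EX\ge1-\epsilon-\Delta\ge\bar p+\eta-\Delta$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,

$$
\mathbb E\,e^{-\frac\eta2(X-\bar p)}\le1-\frac{\eta^2}4+\frac{\eta\Delta}2=1-14\rho+\frac{\eta\Delta}2.
$$

Now take $\chi=\omega(x,g(x))$ in (7), and use $p/q\le1+2\rho$:

$$
1-5\rho\le F(g)\le(1+2\rho)\Big(1-14\rho+\frac{\eta\Delta}2\Big)+\frac{4\Delta}\rho\le1-12\rho+\frac{5\Delta}\rho.
$$

Hence $\Delta\ge\rho^2$, which proves the claim. ∎

## B Kolmogorov complexity

Proposition 6 is an instance of the principle that many descriptions yield a simple one (Vereshchagin and Vitányi, 2010). Epstein (2022) gives a related statement for classifiers, and Manoj and Srebro (2023) prove the case of independent labels with a common bias. We include a proof of the form we need.

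**Proof of Proposition 6.** Let $D=2^{m(n+1)}$ be the number of sequences of $m$ labeled inputs, and set $R=2^\ell(\log D+2)$. Split the enumerated weights so that $Rw_i\le1$.

We select some functions as they appear. A sequence is *open* if no selected function fits it. Its score is the product of $1+Rw_i$ over the functions so far that fit it. Consider

$$
\Psi=\frac1D\sum_{S\text{ open}}\mathrm{score}(S)+\frac{\#\text{selected}}R-\sum_{i\text{ so far}}w_i.
$$

Initially $\Psi=1$. Suppose the next function were selected with probability $Rw_i/(1+Rw_i)$. The first term would keep its expectation, and the second would grow by at most $w_i$ in expectation. One of the two decisions therefore does not increase $\Psi$. Compute and take that decision.

Since the weights sum to at most one, at most $2R$ functions are ever selected, and every open score is at most $2D$. If a sequence with $\nu(S)\ge2^{-\ell}$ stayed open, its score would tend to at least $2^{R\nu(S)}\ge4D$. So a selected function fits it.

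Describe that function by the enumerating program, $\ell$, $m$, and its index among the selected functions. The index takes $\ell+O(\log(mn))$ bits. ∎

**Proof of Proposition 7.** The idea is that if the output erred too often on one label in one cell, random corrections toward that label would give a shorter fitting program.

Put $\gamma=\eta/2^{K+1}$. Fix a cell of positive mass and a label $y$. Let $A$ be the part of the cell with label $y$, and let $B$ be the rest of the cell. Write $\alpha,\beta$ for their masses. We show that the misclassified mass in $A$ is at most

$$
\frac{\alpha\beta}{\alpha+\beta}+\gamma,\tag{8}
$$

except with probability $e^{-\Omega(m)}$. Summing over cells and labels then proves the proposition.

We may assume $\alpha>0$ and $u:=\beta/(\alpha+\beta)+\gamma/\alpha<1$, as otherwise (8) is trivial. Note that $\alpha u-\beta(1-u)\ge\gamma$. Fix positive dyadic constants $\theta\le\gamma/16$ and $\lambda\le\theta\gamma/64$. Then

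$$
\frac{\alpha u}{1-u+\theta}\ge\beta+\frac\gamma4.\tag{9}
$$

Let $T$ be the set of valid programs whose conditional error on $A$ is at least $u$. It is nonempty. Give each program weight $w(h)=2^{-|h|}/(|h|+2)^2$, so that the weights sum to at most one.

Let $e(h)$ and $e'(h)$ count the misclassified examples inside and outside $A$, with multiplicity. For $t\in[\lambda,\theta]$, put

$$
Z_t=\sum_{h\in T}w(h)\,t^{e(h)}\lambda^{e'(h)}.
$$

Omit example $i$ from this sum and normalize its terms to a distribution on $T$. Let $v_i$ be the probability that a program drawn from that distribution misclassifies $x_i$. Differentiation gives

$$
\frac{d}{dt}\ln Z_t=\sum_{i:\ x_i\in A}\frac{v_i}{1-(1-t)v_i}.
$$

Given the other examples and the event $x_i\in A$, the mean of $v_i$ is at least $u$, by the definition of $T$. The function $v\mapsto v/(1-(1-t)v)$ is increasing and convex on $[0,1]$. Jensen's inequality and (9) therefore give

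$$
\mathbb E\ln(Z_\theta/Z_\lambda)\ge(\theta-\lambda)(\beta+\gamma/4)\,m.
$$

Let $N_B$ count the examples in $B$, and set

$$
Y=\ln(Z_\theta/Z_\lambda)+N_B\ln(1-\theta)+m\ln(1-\lambda).
$$

Using $\ln(1-z)\ge-z-z^2$ for $0\le z\le1/2$, we get

$$
\mathbb EY\ge(\theta\gamma/4-\theta^2-4\lambda)\,m\ge\theta\gamma m/8.
$$

Changing one example changes $Y$ by at most $2\ln(1/\lambda)+1$. By the bounded differences inequality, $Y\ge\theta\gamma m/16$ except with probability $e^{-\Omega(m)}$. Assume this holds.

Now define weights on $H^n$ as follows. Take each valid program $h$ with weight $w(h)$, and flip its values independently. Flip with probability $\theta$ at points of the cell where $h\ne y$, and with probability $\lambda$ everywhere else. Valid programs are enumerable, so these weights can be enumerated by a program of length $O(|c|+1)$. This enumeration does not use $f$, $\mathcal P$ or $T$.

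Keeping only the programs in $T$, the weight of the functions that fit the dataset satisfies

$$
\nu(S)\ge Z_\theta(1-\theta)^{N_B}(1-\lambda)^m=e^YZ_\lambda.
$$

Repeated examples only make this lower bound smaller.

If the shortest fitting program $h^*$ belongs to $T$, then $Z_\lambda\ge w(h^*)$. Proposition 6 and (1) give a fitting program of length at most

$$
|h^*|-\theta\gamma m/16+O(|c|+\log(mn)).
$$

For $m\ge C(|c|+\log n)$ with $C$ large, this is less than $|h^*|$, a contradiction. Hence $h^*\notin T$, and (8) follows. ∎

## C Technical propositions on circuits

We use two classical bounds; see Jukna (2012, Chapter 1).

- **Counting.** For $s\ge n$, at most $(O(s))^s$ functions of $n$ variables have circuits of size at most $s$.
- **Lupanov (1958).** Every function of $k$ variables has an AND, OR, NOT circuit of size at most $(1+o(1))2^k/k$.

Asymptotically optimal circuits for partial functions go back to Sholomov (1969) and Andreev (1989). Harel et al. (2024) prove an analogue for threshold networks. We derive the version with cell-dependent probabilities from Lupanov's bound.

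**Proof of Proposition 8.** Let $X$ be the set of distinct sampled inputs, and put $L=2\lceil\log M\rceil$. A random linear map $\mathbb F_2^n\to\mathbb F_2^L$ is injective on $X$ with positive probability. Fix such a map $\pi$. It costs $O(n\log M)$ vertices.

For a small constant $\beta>0$, choose $k$ such that $b=M/2^k$ lies in $[\beta\log M,2\beta\log M)$. Set

$$
v=\lfloor(\log M)/4\rfloor,\qquad \ell=\lceil(\Lambda/M+\rho/2)\,b\rceil.
$$

Since $\Lambda/M\le\log(2/\rho)$, we can choose $\beta$ so that $\ell\le(\log M)/4$.

Apply a random polynomial of degree at most four over $\mathbb F_{2^L}$ to $\pi(x)$. Its values on $X$ are uniform and five-wise independent. The first $k$ bits of the value form the *bucket* of $x$, and the next $v$ bits form its *tag*.

Independently, draw a table $D(u,\mathrm{tag},\mathrm{cell})$, indexed by $u\in\mathcal B^\ell$, a tag and a cell. Its entries are independent, each with the law $q$ of its cell. A bucket is *served* if some single index $u$ makes $D$ give the correct label to all its points.

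Fix $x\in X$ and condition on its hash value. Define the cost of its bucket as the sum of $\log(1/q(y'\mid x'))$ over the labeled points in it. There are three ways for the bucket to be unserved.

1. Its cost may exceed $(\Lambda/M+\rho/4)b$. The mean cost is at most $\Lambda b/M+O(1)$, and four-wise independence bounds its fourth central moment by $O(b^2)$. This event has probability $O(b^{-2})$.
2. Two of its points may share a tag. This has probability $O(b^22^{-v})$.
3. If neither event occurs, each index works independently with probability at least $2^{-(\Lambda/M+\rho/4)b}$. All indices fail with probability at most $\exp(-2^{\rho b/4})$.

We can therefore fix the polynomial and $D$ so that only $O(M/\log^2M)$ points lie in unserved buckets.

Store an index for each bucket, choosing one that serves it when possible. This requires $\ell$ functions of $k=(1-o(1))\log M$ variables. By Lupanov's bound, their total size is at most

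$$
(1+o(1))\frac{\ell2^k}{k}\le\frac{\Lambda+\rho M/2+o(M)}{\log M}.
$$

The partition costs $s_0$ vertices, the polynomial costs $(\log M)^{O(1)}$, and $D$ costs $O(2^{\ell+v+K})=O(\sqrt M)$.

It remains to correct the misclassified points. Split $\pi(x)$ into four nearly equal blocks and compute all minterms of each block, using $O(\sqrt M)$ gates. The indicator of any specified value of $\pi(x)$ then costs three gates. Take the OR of these indicators over the misclassified points, and use it to flip the output. Injectivity of $\pi$ on $X$ ensures that no other sampled point is affected.

The corrections cost $O(M/\log^2M)$ gates. For large $M$, the total size is within the stated bound. ∎
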